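\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bkl}{\operatorname{kl}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}

\title{Unequal Prices of Level and Power in $L_p$ Uniformity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard uniformity testing problems, the level $\alpha$ and the type II error $\beta$ affect the minimax radius only through $\log(1/\alpha)+\log(1/\beta)$. We show where this stops being true. For $2\le p<\infty$ and all $\alpha,\beta\le1/3$, we determine up to constant factors the $L_p$ radius for testing uniformity on $[0,1]^q$ over Besov balls $B^s_{p,\infty}$, with no upper bound on the density. We also solve the multinomial problem for normalized radii up to one. The two errors are interchangeable if and only if $sp\ge q$. When $p$ is not an integer and $s/q$ is below an explicit threshold, the rate is polynomially slower than the classical one even at fixed errors. For errors that are at least polynomial in $1/n$, it then contains different powers of $\log(1/\alpha)$ and $\log(1/\beta)$. In this regime there are error targets at which the two directed Kullback--Leibler bounds of Kim (2026) miss the radius by a power of $\log n$, whatever prior is used.
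\end{abstract}

\section{Introduction}

\subsection{Testing with two error targets}

We say that a possibly randomized test $\phi$ of $\mathcal P_0$ against $\mathcal P_1$ \emph{has errors $(\alpha,\beta)$} if $P\phi\le\alpha$ on $\mathcal P_0$ and $P(1-\phi)\le\beta$ on $\mathcal P_1$. For alternatives that shrink as a separation parameter grows, the \emph{critical radius} is the infimum of the separations at which such a test exists. Throughout, $\alpha,\beta\in(0,1/3]$ and
\[
 a=\log(1/\alpha),\qquad b=\log(1/\beta),\qquad L=a+b .
\]

\citet{Kim} found the critical radius for Gaussian sequence models, for multinomial uniformity testing in $\ell_1$, and for uniformity testing in $L_1$ over H\"older balls. This extended results for a common error probability, such as those of \citet{DGPP} and \citet{GHP}. Kim's lower bounds rest on the fact that the mixtures $Q_0,Q_1$ induced by any two priors must satisfy
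\begin{equation}\label{eq:kim}
 \KL(Q_0\|Q_1)\ge\bkl(1-\alpha\|\beta),\qquad
 \KL(Q_1\|Q_0)\ge\bkl(1-\beta\|\alpha)
\end{equation}
if a test with errors $(\alpha,\beta)$ exists. Here $\bkl$ is the binary Kullback--Leibler (KL) divergence. All the resulting rates depend on the errors only through $L$, and Kim asks about problems in which the two targets act differently.

Some asymmetric results are known. \citet{PJL} characterize the sample complexity for two simple hypotheses. \citet{Zhang} does so for discrete identity testing in total variation, for every reference law, and observes that repeated symbols can make a small level cheaper than a small type II error.

We keep the uniform null and change the norm. At fixed errors, $L_p$ separation goes back to \citet{Ingster87,Ingster93}. For multinomials, \citet{Waggoner} and \citet{CC} obtain sharp fixed-error rates for $p\le2$, and \citet{Waggoner} and \citet{KCG} treat $p=\infty$. We determine the rate for $2\le p<\infty$ jointly in the sample size and the two errors (Theorems~\ref{thm:mult} and~\ref{thm:cont}). This locates the smoothness at which the dependence on $L$ alone breaks down (Corollary~\ref{cor:sym}). It also shows that \eqref{eq:kim} cannot always deliver the minimax rate (Corollary~\ref{cor:kl}).

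\subsection{Collisions of two orders}

Consider one Poisson count with null mean $\nu$. The smallest increase of the mean that can be detected with errors $(\alpha,\beta)$ has order
\begin{equation}\label{eq:tau}
 \tau(\nu)=\max\bigl\{\sqrt{\nu L},\ \Lambda(L/\nu)\bigr\},
 \qquad\text{where}\quad
 \Lambda(u)=b+\frac{a}{\log(e+u)} .
\end{equation}
The first term is the Gaussian one and is symmetric in $a$ and $b$. The second matters for rare events and is not symmetric. A quantity equivalent to $\Lambda$ appears in \citet[Section~4]{Zhang}.

Write
\[
 m=\lfloor p\rfloor,\qquad \theta=p-m .
\]
The number of $j$-fold coincidences in a sample reflects the $L_j$ norm of the density, and the $L_p$ norm interpolates between $j=m$ and $j=m+1$. At low smoothness, $m$-fold coincidences are common under the null while $(m+1)$-fold coincidences are rare. An alternative can then use up the Gaussian allowance of the first count and the rare-event allowance of the second at the same time. The two allowances enter the radius as a product, $L^{(1-\theta)/2}\Lambda^\theta$. We have not found this branch in earlier work, even at fixed errors. A distinction between integer and noninteger $p$ is known in the related problem of estimating norms \citep{AOST,GL}.

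\section{Lower bounds through an intermediate law}\label{sec:lower}

To obtain a product, one part of the evidence must be charged to the level and another part to the type II error. We use the classical change of measure behind the error-exponent converses of \citet{Hoeffding} and \citet{Blahut}. A version for equal errors is Lemma~9 of \citet{Zhang}.

\begin{lemma}[Intermediate law]\label{lem:three}
There is a universal $c_1>0$ with the following property. If some law $W$ satisfies $\KL(W\|Q_0)\le c_1a$ and $\KL(W\|Q_1)\le c_1b$, then no test of $Q_0$ against $Q_1$ has errors $(\alpha,6\beta/5)$.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is such a test. If $W\phi\ge1/2$, data processing gives $\KL(W\|Q_0)\ge\bkl(1/2\|\alpha)$. Otherwise it gives $\KL(W\|Q_1)\ge\bkl(1/2\|6\beta/5)$. For $x\le2/5$, the quantity $\bkl(1/2\|x)=-\frac12\log\{4x(1-x)\}$ is at least a constant multiple of $\log(1/x)$. Both cases are therefore impossible when $c_1$ is small.
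\end{proof}

The choices $W=Q_0$ and $W=Q_1$ recover \eqref{eq:kim} up to constants. The next result limits what \eqref{eq:kim} can prove. For any nested family of alternatives, let $\rho_*(\alpha,\beta)$ be the critical radius. Let $\rho^{\rm KL}(\alpha,\beta)$ be the supremum of the separations at which some pair of priors violates at least one inequality in \eqref{eq:kim}. This includes every violation of their sum, which is Kim's Jeffreys bound.

\begin{proposition}[Ceiling for the directed bounds]\label{prop:ceiling}
We have
\[
 \rho^{\rm KL}(\alpha,\beta)\le\max\{\rho_*(\alpha^3,1/3),\ \rho_*(1/3,\beta^3)\}.
\]
\end{proposition}

\begin{proof}
At any larger separation there is a test with errors $(\alpha^3,1/3)$. By \eqref{eq:kim}, all priors then satisfy
\[
 \KL(Q_1\|Q_0)\ge\bkl(2/3\|\alpha^3)\ge2a-\log2\ge a\ge\bkl(1-\beta\|\alpha).
\]
A test with errors $(1/3,\beta^3)$ gives the other inequality in the same way.
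\end{proof}

Thus \eqref{eq:kim} can only certify the larger of two radii, each with one error held constant.

\section{Multinomial uniformity testing in $\ell_p$}\label{sec:mult}

Observe $n$ independent draws from the probability vector $(f_1,\dots,f_d)/d$. The null is $f\equiv1$, and separation is measured by
\[
 \|f-1\|_p=\Bigl(\frac1d\sum_{i=1}^d|f_i-1|^p\Bigr)^{1/p}.
\]
Let $\delta_{d,n}(\alpha,\beta)$ be the critical radius for the alternatives $\{\|f-1\|_p\ge\delta\}$. Define the mixture, parametric, spike and collision branches by
\begin{align*}
 R_{\rm mix}&=\Bigl(\frac{L^{1/p}d^{1-1/p}}{n}\Bigr)^{1/2},&
 R_{\rm par}&=\Bigl(\frac{L\,d^{1-2/p}}{n}\Bigr)^{1/2},\\
 R_{\rm spk}&=\frac{d^{1-1/p}}{n}\,\Lambda\Bigl(\frac{Ld}{n}\Bigr),&
 R_{\rm col}&=R_{\rm mix}\Bigl(\frac{\sqrt u\,\Lambda(u)}{L}\Bigr)^{\theta/p},
 \quad u=\frac{Ld^m}{n^{m+1}} .
\end{align*}
Let $R(d,n)$ be the largest of the four.

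\begin{theorem}[Multinomial radius]\label{thm:mult}
Fix $2\le p<\infty$. For all $d\ge2$, $n\ge1$ and $\alpha,\beta\in(0,1/3]$,
\[
 \min\{1,\delta_{d,n}(\alpha,\beta)\}\asymp\min\{1,R(d,n)\},
\]
with constants depending only on $p$.
\end{theorem}

For example, take $p=5/2$, a small fixed separation, and $\alpha,\beta\ge1/d$. As $d\to\infty$, the required sample size has order
\[
 d^{5/8}\Bigl(\log\frac1{\alpha\beta}\Bigr)^{1/8}\Bigl(\log\frac1\beta\Bigr)^{1/4}.
\]
The mixture branch alone would give $d^{3/5}L^{2/5}$. The lower bound uses a sparse prior, together with an intermediate law under which no planted cell receives more than $m$ extra observations. The upper bound combines three convex statistics of the counts; see Appendix~\ref{app:mult}.

\section{Continuous uniformity testing over Besov balls}\label{sec:cont}

\subsection{Model and minimax radius}

Observe $n$ independent draws from a density $f$ on $[0,1]^q$, with null $f\equiv1$. Fix $s>0$, $M>0$ and an integer $N\ge s$. Let $\omega_N(f,t)_p$ be the $N$th modulus of smoothness: the supremum, over steps $y$ with $\|y\|_\infty\le t$, of the $L_p$ norm of the $N$th difference of $f$ on the set where that difference is defined. The alternative at separation $\rho$ consists of the densities with
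\[
 \rho\le\|f-1\|_p\le M,\qquad \omega_N(f,t)_p\le Mt^s\quad\text{for all }t>0 .
\]
The smoothness class is a ball of $B^s_{p,\infty}$ when $N>s$, and of the Sobolev space $W^s_p$ when $N=s$. No pointwise bound on $f$ is imposed. Write $\rho_n(\alpha,\beta)$ for the critical radius, and put
\[
 \sigma=\frac sq,\qquad \kappa=\frac{\sigma}{2\sigma p+p-1+m\theta}.
\]

\begin{theorem}[Besov radius]\label{thm:cont}
Fix $2\le p<\infty$ and $q,s,N,M$ as above. For $n\ge1$ and $\alpha,\beta\in(0,1/3]$, define
\begin{align*}
 r_{\rm mix}&=\Bigl(\frac{L^{1/p}}n\Bigr)^{\sigma/(2\sigma+1-1/p)},&
 r_{\rm par}&=\Bigl(\frac Ln\Bigr)^{\sigma/(2\sigma+1-2/p)},\\
 r_{\rm spk}&=\Bigl(\frac{\Lambda(n/L)}n\Bigr)^{\sigma/(\sigma+1-1/p)},&
 r_{\rm col}&=\Bigl(\frac{L^{1-\theta}\Lambda(u_n)^{2\theta}}{n^{p+(m+1)\theta}}\Bigr)^{\kappa},
\end{align*}
where $u_n=L\,r_{\rm mix}^{-m/\sigma}/n^{m+1}$. Then
\[
 \rho_n(\alpha,\beta)\asymp\min\bigl\{1,\ \max\{r_{\rm mix},r_{\rm par},r_{\rm spk},r_{\rm col}\}\bigr\},
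\]
with constants depending only on $p,q,s,N,M$.
\end{theorem}

At fixed errors and $q=1$, $r_{\rm mix}$ is the classical rate $n^{-s/(2s+1-1/p)}$ of \citet{Ingster93}. For $p=2$ and $q=1$, $r_{\rm mix}$ and $r_{\rm par}$ are the two branches of the Gaussian Sobolev rate of \citet[Theorem~3.2]{Kim}. For integer $p$ we have $r_{\rm col}=r_{\rm mix}$. The theorem and the corollaries below are proved in Appendix~\ref{app:cont}.

\subsection{When the two errors differ}

The first consequence gives the exact range in which the radius depends on $L$ alone.

\begin{corollary}[Threshold for symmetry]\label{cor:sym}
In the setting of Theorem~\ref{thm:cont}, if $sp\ge q$, then
\[
 \rho_n(\alpha,\beta)\asymp\min\{1,\max\{r_{\rm mix},r_{\rm par}\}\}\asymp\rho_n(\beta,\alpha).
\]
If $sp<q$, there is $\eps>0$ such that, with $\eta_n=\exp(-n^{1-\eps})$ and $n\to\infty$,
\[
 \frac{\rho_n(1/3,\eta_n)}{\rho_n(\eta_n,1/3)}\asymp(\log n)^{\sigma/(\sigma+1-1/p)} .
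\]
Both of these radii exceed $\max\{r_{\rm mix},r_{\rm par}\}$ by a power of $n$.
\end{corollary}

For noninteger $p$ and low smoothness, the asymmetry is already present at moderate error targets.

\begin{corollary}[Different powers of the two logarithms]\label{cor:powers}
Suppose that $p>2$ is not an integer and
\begin{equation}\label{eq:low}
 \frac sq<\frac12\Bigl(\frac1p-\frac1{m+1}\Bigr).
\end{equation}
For each fixed $A>0$, uniformly over $\alpha,\beta\in[n^{-A},1/3]$,
\[
 \rho_n(\alpha,\beta)\asymp
 n^{-\kappa\{p+(m+1)\theta\}}
 \Bigl(\log\frac1{\alpha\beta}\Bigr)^{\kappa(1-\theta)}
 \Bigl(\log\frac1\beta\Bigr)^{2\kappa\theta}.
\]
This exceeds $r_{\rm mix}$ by a power of $n$.
\end{corollary}

With the other error fixed, $\log(1/\alpha)$ has exponent $\kappa(1-\theta)$ and $\log(1/\beta)$ has exponent $\kappa(1+\theta)$. The ratio of these exponents takes every value in $(1,\infty)$ as $p$ ranges over $(2,3)$. The product form also lies above the ceiling of Proposition~\ref{prop:ceiling}.

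\begin{corollary}[The directed bounds are not sharp]\label{cor:kl}
Suppose that $p>2$ is not an integer and \eqref{eq:low} holds. Take $\alpha=1/n$ and $\log(1/\beta)=(\log n)^{(1-\theta)/(1+\theta)}$. For large $n$,
\[
 \rho_n(\alpha,\beta)\gtrsim(\log n)^{2\kappa\theta(1-\theta)/(1+\theta)}\,\rho^{\rm KL}(\alpha,\beta).
\]
\end{corollary}

\section{Discussion}

For $2\le p<\infty$, a two-branch rate governed by $L$ is correct exactly when $sp\ge q$. Below this threshold the class contains tall narrow bumps. A cluster of observations in such a bump is strong evidence against the null, which helps the level. The cluster may also fail to appear, which limits the power. Since $\Lambda(u)\ge L/\log(e+u)$, exchanging $\alpha$ and $\beta$ changes the radius by at most a power of $\log n$.

We have not treated $p<2$, $p=\infty$, or different indices for smoothness and separation. Our constants are not sharp, and we do not claim that they are uniform as $p$ approaches an integer.

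\appendix

\section{Auxiliary Poisson inequalities}\label{app:aux}

In Appendices~\ref{app:aux} and~\ref{app:mult}, implicit constants depend only on $p$.

\subsection{The rate functions}

The function $\Lambda$ is decreasing and satisfies $L/\log(e+u)\le\Lambda(u)\le L$. The function $\sqrt u\,\Lambda(u)$ is increasing, because $\log(e+u)\ge2u/(e+u)$. Regard $d$ and $n$ as positive real variables. These facts, together with $(m+1)\theta\le p$, show that each branch, and hence $R$, satisfies
\begin{equation}\label{eq:reg}
 t^{-1}R(d,n)\le R(d,tn)\le t^{-1/2}R(d,n),\qquad R(d,n)\le R(td,n)\le tR(d,n)
\end{equation}
for $t\ge1$.

For $\mu>0$, put $\nu_j=d\mu^j$. Substituting $n=d\mu$ in the four branches gives
\begin{equation}\label{eq:S}
 S_*:=d\mu^pR(d,d\mu)^p=\max\{\tau(\mu)^p,\,S_0\},\qquad
 S_0:=(L\nu_m)^{(1-\theta)/2}\tau(\nu_{m+1})^\theta\ge\sqrt{Ld\mu^p}.
\end{equation}
Since $R_{\rm mix}^{2p}=L/(d\mu^p)$, the condition $R(d,d\mu)\le1$ implies
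\begin{equation}\label{eq:regime}
 L\le d\mu^p .
\end{equation}

Let $h_\nu(x)=x\log(1+x/\nu)$. Both $h_\nu(x)/x$ and $x^2/h_\nu(x)$ are increasing. Considering $y\le\nu$ and $y>\nu$ separately gives the first two relations below. Considering $a\ge b$ and $a<b$ gives the last:
\begin{equation}\label{eq:hinv}
 h_\nu^{-1}(y)\asymp\sqrt{\nu y}+\frac{y}{\log(e+y/\nu)}\asymp\frac{y}{\log(1+\sqrt{y/\nu})},
 \qquad
 \tau(\nu)\asymp h_\nu^{-1}(a)+\sqrt{\nu b}+b .
\end{equation}

\subsection{Divergences and deviations}

For $X\sim\Poi(\mu)$, the Chernoff bounds give
\begin{equation}\label{eq:bennett}
 \mP(|X-\mu|\ge x)\le2e^{-h_\mu(x)/2}.
\end{equation}
We also use $\mE|X-\mu|^r\le C_r\max\{1,\mu\}^{r/2}$, and the fact that $X$ has a median within distance one of $\mu$ \citep{Choi}. The next identity is the standard Charlier expansion.

\begin{lemma}[Chi-square identity]\label{lem:charlier}
Let $W$ be a law on the nonnegative integers with $W(x)\le C^{x+1}/x!$ for some $C$. Write $e^{-\mu z}\sum_xW(x)(1+z)^x=F(z)=\sum_jc_jz^j$. If $\zeta$ is a standard complex Gaussian variable, then
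\[
 \chi^2(W\|\Poi(\mu))=\sum_{j\ge1}j!\,c_j^2\mu^{-j}=\mE|F(\zeta/\sqrt\mu)-1|^2 .
\]
\end{lemma}

\begin{proof}
The coefficients of $z^j$ in $e^{-\mu z}(1+z)^x$ are the Charlier polynomials. They form an orthogonal basis of $L_2(\Poi(\mu))$, have squared norms $\mu^j/j!$, and have means $c_j$ under $W$. Parseval's identity gives the first equality. The second follows from $\mE\zeta^j\bar\zeta^k=j!\,1\{j=k\}$.
\end{proof}

\begin{lemma}[Lower deviations of convex statistics]\label{lem:convex}
Let $X_i\sim\Poi(\lambda_i)$ be independent, and let $g$ be convex with polynomial growth. Let $w_i$ be a subgradient of $g$ at $\lambda_i$, and set
\[
 Z_i=g(X_i)-g(\lambda_i)-w_i(X_i-\lambda_i),\qquad \Sigma=\sum_i(w_i^2\lambda_i+\mE Z_i^2).
\]
With probability at least $1-2\beta/3$,
\[
 \sum_i\{g(X_i)-\mE g(X_i)\}\ge-4\sqrt{b\Sigma}-b\max_i|w_i| .
\]
\end{lemma}

\begin{proof}
Put $y=\log(3/\beta)\le2b$. By Bernstein's inequality, $\sum_iw_i(X_i-\lambda_i)$ is at least $-\sqrt{2\Sigma y}-y\max_i|w_i|/3$, except with probability $e^{-y}$. Since $Z_i\ge0$, we have $\log\mE e^{-t(Z_i-\mE Z_i)}\le t^2\mE Z_i^2/2$ for $t\ge0$. Hence $\sum_i(Z_i-\mE Z_i)\ge-\sqrt{2\Sigma y}$, except with probability $e^{-y}$. Add the two bounds.
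\end{proof}

\section{Proofs for multinomial uniformity testing}\label{app:mult}

\subsection{Lower bound}

The continuous problem will require alternatives whose norm is also bounded from above.

\begin{proposition}\label{prop:lower}
There is $c=c(p)>0$ such that the following holds for $d\ge2$, $n\ge1$ and $0<\delta\le\frac18\min\{1,R(d,n)\}$. No test has errors $(\alpha,\beta)$ against $\{f:c\delta\le\|f-1\|_p\le\delta\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:reg} and continuity, there is $\mu\ge4n/d$ with $R(d,d\mu)=\delta$. Then \eqref{eq:regime} holds, and the parametric branch gives $L\le d\mu/64$. Let $P=\Poi(\mu)$. We use a constant $\eps\in(0,1/80]$ that is chosen last. Implicit constants do not depend on it.

\medskip\noindent\textit{Step 1: reduction to Poisson counts.}
We will construct a random vector $\lambda$ with all $\lambda_i\ge\mu/2$. Put $\bar\lambda=d^{-1}\sum_i\lambda_i$ and $f=\lambda/\bar\lambda$. The construction will ensure that
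\begin{equation}\label{eq:good}
 \|f-1\|_p\asymp\eps\delta\quad\text{with probability at least }1-e^{-4L}.
\end{equation}
For small $\eps$, and $c$ a small multiple of $\eps$, such an $f$ belongs to the stated alternative.

Suppose that a test with errors $(\alpha,\beta)$ exists. Given independent counts $X_i\sim\Poi(\lambda_i)$, accept if their total is below $n$. Otherwise list the observations in random order and apply the test to the first $n$. Given $\lambda$ and the total, these are independent draws from $f/d$. The mean of the total is at least $d\mu/2\ge2n$, so the total is below $n$ with probability at most $e^{-d\mu/16}\le e^{-4L}$. We obtain a test of $P^{\otimes d}$ against the Poisson mixture with level $\alpha$ and type II error at most $\beta+2e^{-4L}\le6\beta/5$.

By Lemma~\ref{lem:three}, it now suffices to find an intermediate law whose divergence is $O(\eps a)$ from $P^{\otimes d}$ and $O(\eps b)$ from the mixture.

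To check \eqref{eq:good}, suppose that $\lambda$ takes two values differing by $\Delta$, the larger one on $k'\le d/2$ cells, and that $\mu/2\le\bar\lambda\le2\mu$. Then $2^{-p}k'\Delta^p\le\sum_i|\lambda_i-\bar\lambda|^p\le k'\Delta^p$. By \eqref{eq:S},
\begin{equation}\label{eq:norm}
 \|f-1\|_p^p\asymp\delta^p\,k'\Delta^p/S_* .
\end{equation}

\medskip\noindent\textit{Step 2: one perturbed cell.}
Take $\lambda=(\mu+\Delta,\mu,\dots,\mu)$ with $\Delta=\eps\tau(\mu)$. By \eqref{eq:S}, $\Delta\le d\mu$. We have
\[
 \KL(\Poi(\mu+\Delta)\|P)\le h_\mu(\Delta),\qquad
 \KL(P\|\Poi(\mu+\Delta))\le\min\{\Delta,\Delta^2/\mu\}.
\]
By \eqref{eq:hinv}, either the first bound is $O(\eps a)$ or the second is $O(\eps b)$. The alternative or the null, respectively, serves as the intermediate law. By \eqref{eq:norm}, this proves the proposition whenever $S_0\lesssim\tau(\mu)^p$.

In particular, it covers $L>d/160^2$. In that case \eqref{eq:regime} gives $\mu\gtrsim1$ and $\nu_{m+1}\gtrsim L$, so
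\[
 S_0\asymp\sqrt{Ld\mu^p}\lesssim L\mu^{p/2}\le\tau(\mu)^p .
\]
From now on, assume that $L\le d/160^2$ and $S_*=S_0$.

\medskip\noindent\textit{Step 3: a sparse prior.}
Put $\nu=\nu_{m+1}$ and $B=\tau(\nu)$. Let $t=B/\sqrt{L\nu_m}$ if $\theta>0$, and $t=\sqrt\mu$ if $\theta=0$. In both cases $t\ge\sqrt\mu$. Set
\[
 k=40\sqrt{L\nu_m}\,t^{-m},\qquad \pi=k/d,\qquad \Delta=\eps t .
\]
Then $kt^p=40S_0$ and $\pi\le40\sqrt{L/d}\le1/4$. Also $\pi t\le40\sqrt{L\mu/d}\le40\mu$, so $\pi\Delta\le\mu/2$.

If $t=\sqrt\mu$, then $k=40\sqrt{Ld}\ge40L$. If $t>\sqrt\mu$, then $\theta>0$ and $\sqrt{L\nu}<B=\Lambda(L/\nu)\le L$. Together with \eqref{eq:regime}, this gives
\begin{equation}\label{eq:rare}
 \nu<B\le L,\qquad \mu<1,\qquad t\le\sqrt{L/\nu_m}\le\mu^{\theta/2},\qquad kt^{m+1}=40B .
\end{equation}
Again $k\ge40L$, since $t\le1$ and $\nu_m\ge L$.

Let $\xi_i$ be independent Bernoulli variables with mean $\pi$, and put
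\[
 \lambda_i=\mu-\eta+\Delta\xi_i ,
\]
where $\eta\in[0,\pi\Delta]$ is specified below. We have $k/2\le\sum_i\xi_i\le2k$, except with probability $2e^{-k/8}\le e^{-4L}$. Thus \eqref{eq:norm} gives \eqref{eq:good}.

The mixture is a product $Q^{\otimes d}$, with one-cell likelihood ratio
\[
 \ell(x)=Q(x)/P(x)=\mE\,e^{\mu-\lambda_1}(\lambda_1/\mu)^x .
\]
If $\Delta\le1$, then Jensen's inequality and $\mE\lambda_1\ge\mu$ give $\ell\ge e^{-1}$. Whenever $\ell\ge e^{-3}$,
\begin{equation}\label{eq:reverse}
 \KL(P\|Q)=\mE_P(\ell-1-\log\ell)\lesssim\mE_P\min\{|\ell-1|^2,|\ell-1|\}.
\end{equation}

\medskip\noindent\textit{Step 4: the case $t=\sqrt\mu$.}
Take $\eta=\pi\Delta$. Then $\mE\lambda_1=\mu$ and $|\mE(\lambda_1-\mu)^j|\le\pi\Delta^j$ for $j\ge2$. Lemma~\ref{lem:charlier}, with $F(z)=\mE e^{(\lambda_1-\mu)z}$, gives
\[
 d\,\KL(Q\|P)\le d\,\chi^2(Q\|P)\le d\pi^2\sum_{j\ge2}\frac{\eps^{2j}}{j!}\lesssim\eps L .
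\]

We claim that $\ell\ge e^{-3}$. Only $\Delta>1$ needs attention, and then $\mu>1$ and $\lambda_1\le2\mu$. Jensen's inequality and $\log(1+v)\ge v-v^2$ for $v\ge-1/2$ give $\log\ell(x)\ge-x/\mu$. This settles $x\le3\mu$. For $x\ge2\mu$ the Poisson likelihood increases on the range of $\lambda_1$, so
\[
 \ell(x+1)/\ell(x)=\mE(\lambda_1\mid X_1=x)/\mu\ge1 .
\]
The claim follows, and \eqref{eq:reverse} gives $d\,\KL(P\|Q)\lesssim\eps L$. Take $Q^{\otimes d}$ as the intermediate law if $a\ge b$, and $P^{\otimes d}$ otherwise.

\medskip\noindent\textit{Step 5: the case $t>\sqrt\mu$.}
The law $Q$ is that of $X'+\xi_1Y$, where $X'\sim\Poi(\mu-\eta)$, $Y\sim\Poi(\Delta)$ and $\xi_1$ are independent. Let $\tilde Y$ be an independent variable with the law of $Y$ given $Y\le m$. Take $\eta=\pi\mE\tilde Y$, and let $W$ be the law of $X'+\xi_1\tilde Y$. Since $\mP(Y>m)\le\Delta^{m+1}\le\eps t^{m+1}$, data processing and \eqref{eq:rare} give
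\begin{equation}\label{eq:WQ}
 d\,\KL(W\|Q)\le-k\log\mP(Y\le m)\lesssim\eps B .
\end{equation}

The $j$th factorial moment $M_j$ of $\tilde Y$ is at most $\Delta^j$, and it vanishes for $j>m$. For the law $W$, the function in Lemma~\ref{lem:charlier} is
\[
 F(z)=e^{-\eta z}\Bigl(1+\eta z+\pi\sum_{j=2}^m\frac{M_jz^j}{j!}\Bigr).
\]
Using $|e^{-w}(1+w)-1|\le|w|^2e^{|w|}$ and $\eta\le\min\{\pi\Delta,\sqrt\mu\}$, we get
\[
 |F(\zeta/\sqrt\mu)-1|\le2\pi\eps^2(t/\sqrt\mu)^m\,e^{|\zeta|}\sum_{j=2}^m|\zeta|^j .
\]
Therefore
\begin{equation}\label{eq:WP}
 d\,\KL(W\|P)\le d\,\chi^2(W\|P)\lesssim\eps^4(kt^m)^2/\nu_m\lesssim\eps L .
\end{equation}

We also need the divergences between $P$ and $Q$. The difference $D=Q-W$ is
\[
 D(x)=\pi\bigl\{\mP(X'+Y=x,\,Y>m)-\mP(Y>m)\,\mP(X'+\tilde Y=x)\bigr\}.
\]
Note that $\mu\le t\le1$. The first term in braces vanishes for $x\le m$ and is at most $\eps(2t)^x/x!$ otherwise. The second is at most $\eps t^{m+1}e(2t)^x/x!$. Put $x'=(x-m-1)_+$. Since $P(x)\ge e^{-1}\mu^{m+1+x'}/x!$, we obtain from \eqref{eq:rare} that
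\[
 d\,|D(x)|\lesssim\eps B\,\frac{2^xt^{x'}}{x!},\qquad
 \frac{|D(x)|}{P(x)}\lesssim2^x\,\frac B\nu\,\mu^{-x'} .
\]
Summing over $x$ gives $d\sum_x|D(x)|\lesssim\eps B$ and
\begin{equation}\label{eq:D}
 d\sum_x|D(x)|\log\Bigl(1+\frac{|D(x)|}{P(x)}\Bigr)
 \lesssim\eps B\Bigl\{\log\Bigl(1+\frac B\nu\Bigr)+t\log\frac1\mu\Bigr\}
 \lesssim\eps\,h_\nu(B).
\end{equation}
Here we used $B>\nu$ and $t\log(1/\mu)\le\mu^{\theta/2}\log(1/\mu)\le2/\theta$.

Let $\psi(v)=v\log(1+v)$. Then $\ell\log\ell-\ell+1\lesssim\psi(|\ell-1|)$. For $v,v'\ge0$,
\[
 \psi(v+v')\le4v^2+4\psi(v'),\qquad \min\{(v+v')^2,v+v'\}\le4v^2+2v' .
\]
Apply these with $v=|W/P-1|$ and $v'=|D|/P$. By \eqref{eq:reverse}, \eqref{eq:WP}, \eqref{eq:D} and $B\le L$,
\begin{equation}\label{eq:PQ}
 d\,\KL(Q\|P)\lesssim\eps\{L+h_\nu(B)\},\qquad d\,\KL(P\|Q)\lesssim\eps L .
\end{equation}

It remains to choose the intermediate law.
\begin{itemize}
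\item If $a\le b$, take $P^{\otimes d}$ and use \eqref{eq:PQ}.
\item If $a>b$ and $B\le2b$, take $W^{\otimes d}$ and use \eqref{eq:WQ} and \eqref{eq:WP}.
\item If $a>b$ and $B>2b$, then $B\le2a/\log(e+L/\nu)$, so $h_\nu(B)\le2a$. Take $Q^{\otimes d}$ and use \eqref{eq:PQ}.
\end{itemize}
In each case the two divergences are $O(\eps a)$ and $O(\eps b)$. Choosing $\eps$ small completes the proof.
\end{proof}

\subsection{Upper bound}

Convex functions of the counts are used for high-confidence testing by \citet{DGPP}, and scores with one kink by \citet{Zhang}. We combine two such scores with a $p$th power.

\begin{proposition}\label{prop:upper}
There is $C=C(p)$ such that, if $d\ge2$ and $R(d,n)\le1/8$, some test has errors $(\alpha,\beta)$ against $\{\|f-1\|_p\ge CR(d,n)\}$.
\end{proposition}

\begin{proof}
Put $\mu=n/(8d)$. By \eqref{eq:reg}, $R(d,d\mu)\le8R(d,n)\le1$. Hence \eqref{eq:regime} holds and $L\le n$. Draw a $\Poi(n/8)$ sample size, and accept if it exceeds $n$. This has probability at most $(e/8)^n\le e^{-L}\le\beta/3$.

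We may therefore work with independent $X_i\sim\Poi(\lambda_i)$, where $\lambda_i=\mu f_i$. Write $\Delta_i=\lambda_i-\mu$ and $S=\sum_i|\Delta_i|^p$. It suffices to attain errors $(\alpha,2\beta/3)$ when $S\ge AS_*$, for a large constant $A=A(p)$.

For a convex $g$ of polynomial growth, let $G(t)=\mE_tg(X)$, where $X\sim\Poi(t)$ under $\mE_t$. Then
\[
 G''(t)=\mE_t\{g(X+2)-2g(X+1)+g(X)\}\ge0 .
\]
Set $V_g=\sum_ig(X_i)-dG(\mu)$. Because $\sum_i\Delta_i=0$,
\begin{equation}\label{eq:gain}
 \mE V_g=\sum_iD_g(\lambda_i),\qquad D_g(\lambda)=\int_\mu^\lambda(\lambda-t)G''(t)\,dt\ge0 .
\end{equation}
Let $I=\{1,\dots,d\}$ if $\mu\ge1$, and $I=\{i:\lambda_i\ge2\}$ if $\mu<1$. This set is used only in the analysis.

\medskip\noindent\textit{Step 1: level of the power statistic.}
Take
\[
 g(x)=|x-\mu|^p\quad\text{if }\mu\ge1,\qquad g(x)=(x-m)_+^p\quad\text{if }\mu<1 .
\]
In both cases $g(x)\le|x-\mu|^p$. Write $h=h_\mu$ and $c_0=\min\{1/8,\,1-p/(m+1)\}$. We claim that
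\begin{equation}\label{eq:tilt}
 \mE_\mu\,g(X)^2e^{c_0h(|X-\mu|)}\lesssim\mu^p .
\end{equation}
For $\mu\ge1$ this follows from Cauchy--Schwarz, the moment bound and \eqref{eq:bennett}. For $\mu<1$ and $x\ge m+1$ we have $h(x-\mu)\le x\log(x/\mu)$. The left side is then at most
\[
 \sum_{x\ge m+1}\frac{x^{2p+c_0x}\mu^{(1-c_0)x}}{x!}\lesssim\mu^{(1-c_0)(m+1)}\le\mu^p .
\]

Let $T=h^{-1}(2\log(12d/\alpha))$ and $Y_i=g(X_i)1\{|X_i-\mu|\le T\}$. Under the null, \eqref{eq:bennett} shows that $V_g\le\sum_i(Y_i-\mE Y_i)$, except with probability $\alpha/6$. Since $x^p/h(x)$ is increasing, $tY_i\le c_0h(|X_i-\mu|)$ for $0\le t\le t_0:=c_0h(T)/T^p$. For these $t$, \eqref{eq:tilt} gives
\[
 \log\mE e^{t(Y_i-\mE Y_i)}\le\tfrac12t^2\,\mE Y_i^2e^{tY_i}\lesssim t^2\mu^p .
\]
By Chernoff's bound, with null probability at least $1-\alpha/3$,
\[
 V_g\lesssim\sqrt{ad\mu^p}+a/t_0\lesssim\sqrt{ad\mu^p}+T^p .
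\]

By \eqref{eq:hinv}, $T\lesssim\tau(\mu)+T'$, where $T'=h^{-1}(\log2d)$. If $\mu\ge d^{-1/(2p)}$, then
\[
 (T')^p\lesssim\max\{1,\mu\}^{p/2}\log^p(2d)\lesssim\sqrt{d\mu^p}.
\]
Otherwise $h(1)\gtrsim\log2d$, and so $T'\lesssim1$. In both cases $T^p\lesssim S_*$. Thus, for some $C_1=C_1(p)$, rejecting when $V_g>C_1S_*$ has level $\alpha/3$.

\medskip\noindent\textit{Step 2: power against the cells in $I$.}
We first show that $D_g(\lambda_i)\gtrsim|\Delta_i|^p$ for $i\in I$. If $\mu\ge1$, the second difference of $g$ at $x$ is at least a constant times $(1+|x-\mu|)^{p-2}$. By the bound on the median, $1+|X-\mu|\ge|t-\mu|$ with probability at least $1/2$ when $X\sim\Poi(t)$. Hence $G''(t)\gtrsim|t-\mu|^{p-2}$, and \eqref{eq:gain} gives the claim.

If $\mu<1$, the second difference is at least a constant times $x^{p-2}$ for $x\ge m$. For $t\ge1$, the event $X\ge\max\{m,t/2\}$ has probability bounded below, so $G''(t)\gtrsim t^{p-2}$. Integrating over $[\lambda_i/2,\lambda_i]$ gives the claim.

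Now apply Lemma~\ref{lem:convex} with $w_i=g'(\lambda_i)$, so that $|w_i|\le p|\Delta_i|^{p-1}$. Put $v_i=\mu+|\Delta_i|\ge\lambda_i$. Taylor's formula gives
\[
 Z_i\lesssim|\Delta_i|^{p-2}(X_i-\lambda_i)^2+|X_i-\lambda_i|^p .
\]
If $v_i\ge1$, it follows that
\[
 \mE Z_i^2\lesssim|\Delta_i|^{2p-4}v_i^2+v_i^p\lesssim v_i|\Delta_i|^{2p-2}+v_i^p .
\]
If $v_i<1$, then $\mu<1$ and $Z_i=(X_i-m)_+^p$, so $\mE Z_i^2\lesssim\lambda_i^{m+1}\le v_i^p$. Since $|\Delta_i|\le S^{1/p}$,
\[
 \Sigma\lesssim d\mu^p+S+\mu S^{2-2/p}+S^{2-1/p},\qquad \max_i|w_i|\le pS^{1-1/p}.
\]
By \eqref{eq:S}, $S_*\ge\max\{\sqrt{bd\mu^p},(\mu b)^{p/2},b^p\}$. The deviation in Lemma~\ref{lem:convex} is therefore $O(A^{-1/(2p)}S)$. If $\sum_{i\in I}|\Delta_i|^p\ge S/2$, then $\mE V_g\gtrsim S$. For large $A$, the test of Step~1 then rejects with probability at least $1-2\beta/3$. This finishes the case $\mu\ge1$.

\medskip\noindent\textit{Step 3: level of the collision statistics.}
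Let $\mu<1$. For $j\in\{m,m+1\}$ take $g_j(x)=(x-j+1)_+$, with mean function $G_j$. If $t\ge0$ and $\mu e^t\le2$, then
\[
 \log\mE_\mu e^{t\{g_j(X)-G_j(\mu)\}}
 \le\frac{t^2}2\sum_{x\ge j}x^2e^{t(x-j+1)}\frac{\mu^x}{x!}\lesssim t^2e^t\mu^j .
\]
Choose $t=\log(1+\sqrt{a/\nu_j})$. By \eqref{eq:regime}, $a\le\nu_m$, so $a/\nu_j\le1/\mu$ and $\mu e^t\le2$. Moreover $\nu_jt^2e^t\le a$, because $(1+y)\log^2(1+y)\le y^2$.

Chernoff's bound and \eqref{eq:hinv} give $V_{g_j}\lesssim a/t\lesssim\tau(\nu_j)$ with null probability at least $1-\alpha/3$. Thus, for some $C_2=C_2(p)$, rejecting when $V_{g_j}>C_2\tau(\nu_j)$ has level $\alpha/3$. The final test rejects if any of the three statistics exceeds its threshold, and it has level $\alpha$.

\medskip\noindent\textit{Step 4: power against the remaining cells.}
Suppose that $\mu<1$ and $\sum_{i\notin I}|\Delta_i|^p>S/2$. Put $U_j=\sum_{i\notin I}|\Delta_i|^j$. Since $\nu_m\ge L$, we have $\tau(\nu_m)=\sqrt{L\nu_m}$. By H\"older's inequality and \eqref{eq:S},
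\[
 U_m^{1-\theta}U_{m+1}^\theta\ge\frac S2\ge\frac A2\,\tau(\nu_m)^{1-\theta}\tau(\nu_{m+1})^\theta .
\]
Hence $U_j\ge A\tau(\nu_j)/2$ for some $j\in\{m,m+1\}$. Fix this $j$. We have $G_j''(t)=e^{-t}t^{j-2}/(j-2)!$, so $D_{g_j}(\lambda)\gtrsim|\lambda-\mu|^j$ for $\lambda\le2$. Therefore
\[
 \Gamma:=\mE V_{g_j}\gtrsim A\tau(\nu_j)\ge A\max\{\sqrt{b\nu_j},\,b\}.
\]

Apply Lemma~\ref{lem:convex} once more. If $\lambda_i\le j-1$, take $w_i=0$. Then $\mE Z_i^2\lesssim\lambda_i^j\lesssim G_j(\lambda_i)$. Otherwise take $w_i=1$. Then $Z_i=(j-1-X_i)_+\le j$, and convexity gives $G_j(\lambda_i)\ge\lambda_iG_j(1)$. Consequently,
\[
 \Sigma\lesssim\sum_iG_j(\lambda_i)=dG_j(\mu)+\Gamma\lesssim\nu_j+\Gamma .
\]
For large $A$, the deviation is at most $\Gamma/2$ and $\Gamma/2>C_2\tau(\nu_j)$. The test rejects with probability at least $1-2\beta/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mult}}

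The lower bound is Proposition~\ref{prop:lower} with $\delta=\frac18\min\{1,R(d,n)\}$. The upper bound is Proposition~\ref{prop:upper} when $R(d,n)\le1/8$, and is trivial otherwise. \qed

\section{Proofs for continuous uniformity testing}\label{app:cont}

Implicit constants now depend on $p,q,s,N,M$.

\subsection{The effective number of cells}

By \eqref{eq:reg}, the continuous function $K\mapsto K^\sigma R(K,n)$ increases strictly from $0$ to $\infty$. Let $K_*$ be the point at which it equals one. A direct calculation gives
\begin{equation}\label{eq:ratio}
 r_{\rm col}=r_{\rm mix}\bigl(\sqrt{u_n}\,\Lambda(u_n)/L\bigr)^{2\theta\kappa}.
\end{equation}

\begin{lemma}\label{lem:fixed}
The quantity $\bar r=\min\{1,K_*^{-\sigma}\}$ has the order of the rate in Theorem~\ref{thm:cont}.
\end{lemma}

\begin{proof}
Define $K_{\rm mix},K_{\rm par},K_{\rm spk},K_{\rm col}$ in the same way from the four branches. Then $K_*$ is their minimum, $K_{\rm mix}^{-\sigma}=r_{\rm mix}$ and $K_{\rm par}^{-\sigma}=r_{\rm par}$. If $L>n$, then $r_{\rm par}>1$ and both capped rates equal one. Assume that $x=n/L\ge1$.

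For the spike branch, put $\gamma=\sigma+1-1/p$ and $w=K_{\rm spk}/x$. The defining equation gives
\[
 K_{\rm spk}^{-\sigma}=\{\Lambda(w)/n\}^{\sigma/\gamma},\qquad w^\gamma=x^{1-\gamma}L/\Lambda(w).
\]
If $\sigma\ge1/p$, both $K_{\rm spk}^{-\sigma}$ and $r_{\rm spk}$ are at most $x^{-\sigma/\gamma}\le r_{\rm par}$. If $\sigma<1/p$, then $\gamma<1$. The bounds $1\le L/\Lambda(w)\le\log(e+w)$ then give $\log(e+w)\asymp\log(e+x)$, so $K_{\rm spk}^{-\sigma}\asymp r_{\rm spk}$.

For the collision branch, put $w=LK_{\rm col}^m/n^{m+1}$ and $\gamma'=m\theta\kappa/\sigma<1$. The defining equation gives
\[
 K_{\rm col}^{-\sigma}=r_{\rm mix}\bigl(\sqrt{u_n}\,\Lambda(w)/L\bigr)^{2\theta\kappa},\qquad
 w=u_n^{1-\gamma'}\{L/\Lambda(w)\}^{2\gamma'}.
\]
If $u_n\le1$, both $K_{\rm col}^{-\sigma}$ and $r_{\rm col}$ are at most $r_{\rm mix}$. If $u_n>1$, then $\log(e+w)\asymp\log(e+u_n)$ as before, and \eqref{eq:ratio} gives $K_{\rm col}^{-\sigma}\asymp r_{\rm col}$.
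\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

\noindent\textit{Lower bound.}
Let $k=\max\{N+1,\lceil K_*^{1/q}\rceil\}$ and $d=k^q$. Then $R(d,n)\ge d^{-\sigma}\asymp\bar r$. Let $\varphi_1,\dots,\varphi_d$ be the periodic tensor-product B-splines of degree $N$ on the grid of mesh $1/k$. They are nonnegative, sum to one, have integral $1/d$, and belong to $W^N_\infty$.

Replace each multinomial observation $i$ by a draw from the density $d\varphi_i$. This turns a sample from $f/d$ into a sample from $\tilde f=\sum_if_i\varphi_i$, and it maps the uniform law to the uniform law.

On each grid cube, the $(N+1)^q$ nonzero splines form a basis of the polynomials of degree at most $N$ in each variable. By equivalence of norms on this space,
\[
 \|\tilde f-1\|_p\asymp\|f-1\|_p ,
\]
and every derivative of $\tilde f$ of order $N$ has $L_p$ norm $O(k^N\|f-1\|_p)$. Take $\delta=c'd^{-\sigma}=c'k^{-s}$ with $c'\le1/8$. If $\|f-1\|_p\le\delta$, then
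\[
 \omega_N(\tilde f,t)_p\lesssim\delta\min\{1,(kt)^N\}\le c't^s .
\]
For small $c'$, every alternative in Proposition~\ref{prop:lower} is thus mapped into the smoothness class, at distance at least a constant times $\bar r$ from the null. A continuous test at that separation would give a multinomial test that the proposition excludes. Hence $\rho_n(\alpha,\beta)\gtrsim\bar r$.

\medskip\noindent\textit{Upper bound.}
The alternative is empty for $\rho>M$, so we may assume that $K_*$ exceeds a large constant. We use the binning argument of \citet{Ingster87} and \citet{APS}. Let $k$ be the least power of two with $k^q\ge K_*$. Let $\Pi$ be the operator that averages over the $d=(Nk)^q$ cubes of mesh $1/(Nk)$.

By the Whitney estimate \citep[see][]{DP}, for every $g\in L_p$ there is a function $g_k$ with $\|g-g_k\|_p\lesssim\omega_N(g,1/k)_p$ that is, on each cube of mesh $1/k$, a polynomial of degree less than $N$ in each variable. Such a polynomial is determined by its averages on the $N^q$ subcubes. Indeed, in one variable $N$ vanishing averages force $N$ zeros, and the general case follows by tensor products. Hence $\|\Pi g_k\|_p\gtrsim\|g_k\|_p$.

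Take $g=f-1$. Since $\Pi$ is a contraction,
\[
 \|\Pi f-1\|_p\ge c\|f-1\|_p-CMk^{-s}\ge c\rho-CM\bar r .
\]
The left side is the multinomial separation of the binned observations. By \eqref{eq:reg}, $R(d,n)\le(2N)^q\bar r\le1/8$. Proposition~\ref{prop:upper} gives a test with errors $(\alpha,\beta)$ once $\rho$ is a large multiple of $\bar r$. Lemma~\ref{lem:fixed} completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $\sigma\ge1/p$. If $L>n$, then $r_{\rm par}>1$ and the claim is immediate. If $L\le n$, then $r_{\rm spk}\le r_{\rm par}$, as in Lemma~\ref{lem:fixed}. Also $r_{\rm mix}^{-1/\sigma}\le n$, so $u_n\le1$, and \eqref{eq:ratio} gives $r_{\rm col}\le r_{\rm mix}$.

Let $\sigma<1/p$ and $L\asymp n^{1-\eps}$. For all $L\le n$, both $r_{\rm mix}$ and $r_{\rm col}$ are at most $n^{-c}$, with $c>0$ independent of $\eps$. The quantity $\Lambda(n/L)$ has order $L$ at $(\alpha,\beta)=(1/3,\eta_n)$, and order $L/\log n$ at $(\eta_n,1/3)$. The exponent in $r_{\rm spk}$ is smaller than the one in $r_{\rm par}$. For small $\eps$, the spike branch therefore exceeds the other three by a power of $n$ in both cases. Taking the ratio gives the claim.
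\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Here $L\le2A\log n$. Up to a power of $L$, we have $u_n=n^{m/(2\sigma+1-1/p)-(m+1)}$. This exponent is positive exactly under \eqref{eq:low}. Hence $\log(e+u_n)\asymp\log n$ and $\Lambda(u_n)\asymp b$. By \eqref{eq:ratio}, $r_{\rm col}/r_{\rm mix}$ grows at least like a power of $n$. The branches $r_{\rm par}$ and $r_{\rm spk}$ decay with larger powers of $n$ than $r_{\rm mix}$, and $r_{\rm col}\to0$. Theorem~\ref{thm:cont} gives $\rho_n(\alpha,\beta)\asymp r_{\rm col}$, which is the stated expression.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
The targets satisfy $b\le a$ and $b^{1+\theta}=a^{1-\theta}$. Put $\rho_0=n^{-\kappa\{p+(m+1)\theta\}}a^{\kappa(1-\theta)}$. Corollary~\ref{cor:powers} with $A=3$ gives
\[
 \rho_n(\alpha^3,1/3)\asymp\rho_n(1/3,\beta^3)\asymp\rho_0,\qquad
 \rho_n(\alpha,\beta)\asymp b^{2\kappa\theta}\rho_0 .
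\]
By Proposition~\ref{prop:ceiling}, $\rho^{\rm KL}(\alpha,\beta)\lesssim\rho_0$, and the claim follows.
\end{proof}

\end{document}
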